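# Sharp bounds on total causal effects from unconfounded mediators: a front-door analysis without the exclusion restriction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mediator that escapes a hidden exposure–outcome confounder identifies an indirect effect, but in general not the total effect. We determine exactly what such mediators reveal about the total effect. Consider a finite-valued exposure with latent positivity, followed by any finite sequence of variables, a known subset of which is not directly affected by the confounder. A backward recursion, which averages quantile functions at these variables and distribution functions at the others, produces a single outcome law. The regressions of the outcome on the confounder that are compatible with the data are exactly those dominated by this law in convex order. Hence a sharp sensitivity analysis, under any restriction on the confounder–exposure relation, is obtained by substituting this law for the observed outcome law. For finite-valued variables, we give a necessary and sufficient graphical criterion for such a reduction to hold for all outcomes. We also give sharp bounds under partial exclusion restrictions in the marginal sensitivity model, with Pearl's front-door formula as an extreme case, and for time-varying binary exposures with a bounded outcome. For a binary point exposure in the marginal sensitivity model, we construct an estimator that is efficient under density and rate conditions.

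## 1 Introduction

The total effect of an exposure is usually the main target of an observational study, and unmeasured confounding is usually the main obstacle. The front-door criterion removes this obstacle when a mediator is unaffected by the confounder and carries the whole effect of the exposure (Pearl, 2009). The second requirement, an exclusion restriction, is seldom credible. Fulcher, Shpitser, Marealle and Tchetgen Tchetgen (2020) showed that without it the front-door formula still identifies the indirect component of the population intervention effect (PIE) of Hubbard and van der Laan (2008). They also suggested viewing their result as partial identification of the total effect, but did not bound the direct component. It is natural to ask how much an unconfounded mediator says about the total effect itself.

The usual response to hidden confounding of a total effect is sensitivity analysis. One limits the dependence of the exposure on the confounder, and computes the range of effects compatible with the data (Rosenbaum, 2002; Tan, 2006; Jin et al., 2022; Dorn and Guo, 2023). The width of this range is driven by the dispersion of the outcome (Rosenbaum, 2005), since in the worst case the confounder accounts for all of it. Variables measured after the exposure are typically discarded.

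We show that unconfounded mediators, which we call *shielded*, remove a precisely identifiable part of this dispersion and do nothing else. Theorem 1 allows any number of shielded mediators, interleaved in any order with variables that are arbitrarily confounded. It imposes no exclusion restriction. It shows that, for learning mean potential outcomes, the study is equivalent to one without mediators whose outcome has an explicit, less dispersed law. This law does not depend on the sensitivity model. Theorem 2 characterizes the graphs on finite-valued post-exposure variables for which such a reduction always exists. Theorems 3 and 4 treat partial exclusion restrictions and time-varying exposures, and Theorem 5 concerns estimation. The gain can be large. In the simulation design of Fulcher et al., a bias attainable with a hidden odds ratio of 2 in the standard analysis needs an odds ratio of about 36 once the mediator is used.

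The closest work in causal inference is that of Tan (2023) and Frauen et al. (2023). Tan's product model gives intermediate covariates their own sensitivity parameters. Frauen et al. do the same for discrete mediators, while excluding mediator–outcome confounding. Both use models of marginal sensitivity type. The bound for one shielded mediator in such a model is implicit in their work, and we do not claim it as new.

The closest mathematical result comes from information economics. Strack and Yang (2024) use an average of quantile functions to characterize the posterior means generated by signals that are independent of a protected variable; see also He et al. (2021) for binary states. In probabilistic terms, the case of Theorem 1 with one shielded variable is essentially theirs, and the case with none is Strassen's (1965) theorem. The extremality of comonotone sums is classical (Meilijson and Nádas, 1979). To our knowledge, the solution for an arbitrary sequence of constraints is new, as are the resulting reduction of sensitivity analysis and the graphical criterion.

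Section 2 gives the identification results, Section 3 the estimator, and Section 4 some exact calculations. All proofs are in the Appendix.

## 2 Nonparametric Identification

### 2.1 Model

We observe covariates $C$, a finite-valued exposure $A$, and post-exposure variables $V_1,\dots,V_K$ in causal order, with joint law $P$. Write $H_0=(C,A)$ and $H_k=(C,A,V_1,\dots,V_k)$. Let $p_k(\cdot\mid h)$ be the observed law of $V_k$ given $H_{k-1}=h$. The outcome $Y$ is any known real function of $H_K$, usually $V_K$, with $E|Y|<\infty$. Let $U$ be the unmeasured confounder. All variables take values in standard Borel spaces.

A known set $\mathcal Z\subseteq\{1,\dots,K\}$ indexes the shielded variables. We assume:

- **M1.** $V_k=g_k(H_{k-1},U,\varepsilon_k)$ for each $k$. The potential outcome $Y(a)$ is obtained by solving these equations with $a$ in place of $A$.
- **M2.** $(\varepsilon_1,\dots,\varepsilon_K)\perp(C,U,A)$.
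- **M3.** For $k\in\mathcal Z$, $g_k$ does not depend on $U$, and $\varepsilon_k$ is independent of the vector of all other errors.
- **P1.** $\Pr(A=a\mid C,U)>0$ almost surely, for every $a$.

These conditions imply

$$V_k\perp U\mid H_{k-1}\qquad(k\in\mathcal Z).\tag{1}$$

The generalized front-door graph of Fulcher et al. is the case $(V_1,V_2)=(Z,Y)$ and $\mathcal Z=\{1\}$. Longer sequences arise, for example, when an algorithm issues repeated randomized recommendations in response to a person's confounded behaviour.

Define the *latent regression*

$$m(a,C,U)=E\{Y(a)\mid C,U\}=E(Y\mid A=a,C,U).$$

Every mean total effect is determined by $m$ and the law of $(C,U,A)$. This includes the average causal effect, the effect on the treated, the PIE, and their versions conditional on $C$.

### 2.2 The reduced outcome law

We define distribution functions $G_k(\cdot\mid H_k)$, with left-continuous quantile functions $Q_k(\cdot\mid H_k)$, backwards in $k$. Let $G_K$ be the point mass at $Y$. For $k=K,\dots,1$, set

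$$G_{k-1}(x\mid h)=\int G_k(x\mid h,v)\,p_k(dv\mid h)\qquad\text{if }k\notin\mathcal Z,\tag{2}$$

$$Q_{k-1}(r\mid h)=\int Q_k(r\mid h,v)\,p_k(dv\mid h)\qquad\text{if }k\in\mathcal Z.\tag{3}$$

Step (2) forms a mixture, and step (3) forms a Wasserstein barycenter. We call $G_0(\cdot\mid C,A)$ the *reduced outcome law*. It depends only on $P$, $\mathcal Z$ and the choice of outcome. If $\mathcal Z$ is empty, it is the observed law of $Y$ given $(C,A)$. Put $\mu_k=E(Y\mid H_k)$.

**Lemma 1.** *Almost surely, $G_k$ is well defined and has mean $\mu_k$. If $EY^2<\infty$, then*

$$\operatorname{var}(G_0)=\operatorname{var}(Y\mid H_0)-\sum_{k\in\mathcal Z}E\Big[\int_0^1(Q_k-Q_{k-1})^2\,dr\;\Big|\;H_0\Big]\le\sum_{k\notin\mathcal Z}E\{(\mu_k-\mu_{k-1})^2\mid H_0\}.$$

Write $F\le_{cx}G$ if $\int\chi\,dF\le\int\chi\,dG$ for every convex $\chi$. Our main result follows.

**Theorem 1.** *Fix any law of $(C,U,A)$ that has the observed $(C,A)$ margin and satisfies P1. A measurable function $m$ is the latent regression of some model that satisfies M1–M3, has this law of $(C,U,A)$, and reproduces $P$, if and only if*

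$$\operatorname{Law}\{m(A,C,U)\mid C,A\}\ \le_{cx}\ G_0(\cdot\mid C,A)\quad\text{almost surely}.\tag{4}$$

Consider a study that records only $(C,A,Y^\circ)$, where $Y^\circ$ has conditional law $G_0$. Applied to that study, the theorem gives the same condition (4). The two studies therefore have the same identified set for every mean total effect, under every restriction on $m$ and the law of $(C,U,A)$. Since M3 only removes models, this set is contained in the one obtained by ignoring the mediators.

The theorem also explains the result of Fulcher et al. In their graph, take the outcome to be $Y\,p_1(Z\mid C,0)/p_1(Z\mid C,A)$, assuming this density ratio is bounded. Its latent regression is $E\{Y(a,Z(0))\mid C,U\}$. Their functional is then $E\,m(A,C,U)$, which is identified because (4) fixes the mean.

### 2.3 Sharp bounds in an arbitrary sensitivity model

Let $A$ be binary and put $e(C)=\Pr(A=1\mid C)$. Assume:

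- **P2.** $\eta\le e(C)\le1-\eta$ almost surely, for some $\eta>0$.

We consider $\mathrm{PIE}=E\{Y-Y(0)\}$. Without confounding it equals $\psi_0=E[A\{Y-E(Y\mid C,A=0)\}]$. Define the hidden odds ratio

$$W=\frac{\Pr(A=1\mid C,U)}{\Pr(A=0\mid C,U)}\cdot\frac{1-e(C)}{e(C)}.$$

By Bayes' rule, $W$ is the density of $U$ given $(C,A=1)$ relative to $U$ given $(C,A=0)$. Therefore

$$E\{Y(0)\mid C,A=1\}=E\{W\,m(0,C,U)\mid C,A=0\}=E(WY\mid C,A=0).\tag{5}$$

A *sensitivity model* is any collection $\mathcal S$ of laws of $(C,U,A)$ that have the observed margin and satisfy P1. For a member of $\mathcal S$, let $\omega(\cdot\mid C)$ be the quantile function of $W$ given $(C,A=0)$, and put

$$\beta^+=E\Big[e(C)\int_0^1\{\omega(r\mid C)-1\}\,Q_0(r\mid C,0)\,dr\Big].$$

Define $\beta^-$ in the same way with $\omega(1-r\mid C)$.

**Corollary 1.** *Assume M1–M3 and P2. Suppose that $Y$ is bounded, or that $Y$ and $(1-A)W$ are square integrable throughout $\mathcal S$. Then the identified set of the PIE is*

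$$\bigcup_{\mathcal S}\ [\,\psi_0-\beta^+,\ \psi_0-\beta^-\,].$$

The *marginal sensitivity model* requires $\Lambda^{-1}\le W\le\Lambda$ for a given $\Lambda>1$ (Tan, 2006). For $\lambda\in[\Lambda^{-1},\Lambda]$, put $t(\lambda)=(\Lambda-\lambda)/(\Lambda-\Lambda^{-1})$ and

$$\rho_k(\lambda\mid h)=\Lambda^{-1}\int_0^{t(\lambda)}Q_k(r\mid h)\,dr+\Lambda\int_{t(\lambda)}^1Q_k(r\mid h)\,dr.\tag{6}$$

Because $Q_k$ is nondecreasing, (6) is the maximum of $\int\omega Q_k$ over functions $\omega$ with values in $[\Lambda^{-1},\Lambda]$ and integral $\lambda$. The sharp lower bound on the PIE in this model is thus

$$\psi=E[A\{Y-\rho(C)\}],\qquad\rho(C)=\rho_0(1\mid C,0).\tag{7}$$

Here and below, the opposite bound is obtained by replacing $Y$ with $-Y$ and changing the sign of the result.

### 2.4 A necessary and sufficient graphical criterion

So far each variable may depend on its whole past. Now let $\mathcal G$ be a directed acyclic graph on $V_1,\dots,V_K$. A *model of $\mathcal G$* satisfies M1–M3, with $g_k$ depending on the other post-exposure variables only through the parents of $V_k$. Every equation may still involve $C$ and $A$.

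For $k\notin\mathcal Z$, let $N(k)$ be the set of shielded parents of $V_k$. Call $\mathcal G$ *nested* if, for all $k,l\notin\mathcal Z$:

- **N1.** $N(k)\subseteq N(l)$ whenever $V_k\to V_l$;
- **N2.** $N(k)\subseteq N(l)$ or $N(l)\subseteq N(k)$.

A nested graph has a *canonical order*. List the unshielded variables by increasing $N(k)$, breaking ties by a topological order of $\mathcal G$. Immediately before each one, insert those of its shielded parents not yet listed. Put the remaining shielded variables last. The canonical order need not be a causal order.

**Theorem 2.** *Let the post-exposure variables be finite-valued.*

*(i) Suppose $\mathcal G$ is nested and $P$ is generated by some model of $\mathcal G$. Then, for every outcome, Theorem 1 holds for models of $\mathcal G$, with $G_0$ computed in the canonical order.*

*(ii) Suppose $\mathcal G$ is not nested. Then there are finite state spaces, a law $P$ generated by a model of $\mathcal G$, and a binary outcome, for which no law in place of $G_0$ makes Theorem 1 true for models of $\mathcal G$.*

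A failure of N1 is an instrumental structure, and a failure of N2 alone is a Bell structure. Both are known sources of inequality constraints on observed laws (Evans, 2023; Sachs et al., 2026). Theorem 2 shows that they are also the only obstructions to a reduced outcome law.

### 2.5 Partial exclusion restrictions

Return to the model of Section 2.1, with binary $A$. Pearl's criterion forbids arrows from $A$ into every unshielded variable. We now forbid them only up to a time $j\in\{0,\dots,K\}$.

- **F($j$).** For unshielded $k\le j$, $g_k$ does not depend on $A$.

Suppose that for each $k\le j$ the laws $p_k(\cdot\mid h)$ have strictly positive densities relative to a fixed measure. Write $\bar V_k=(V_1,\dots,V_k)$ and define

$$\lambda_j=\prod_{k\le j,\ k\notin\mathcal Z}\frac{p_k(V_k\mid C,1,\bar V_{k-1})}{p_k(V_k\mid C,0,\bar V_{k-1})}.$$

**Theorem 3.** *Assume P2 and the positivity just stated. The law $P$ is compatible with M1–M3, F($j$) and $\Lambda^{-1}\le W\le\Lambda$ if and only if $\Lambda^{-1}\le\lambda_j\le\Lambda$ almost surely. In that case the identified set of the PIE is a closed interval with lower end*

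$$E(AY)-E\big[e(C)\,E\{\rho_j(\lambda_j\mid H_j)\mid C,A=0\}\big].\tag{8}$$

At $j=0$, formula (8) is (7). At $j=K$ we have $\rho_K(\lambda_K\mid H_K)=\lambda_KY$, so the interval is a single point that does not depend on $\Lambda$. For $(V_1,V_2)=(Z,Y)$, the inner expectation is then $\int E(Y\mid C,A=1,z)\,p_1(dz\mid C,0)$, which gives Pearl's formula. Thus (8) connects ordinary sensitivity analysis to front-door identification.

### 2.6 Time-varying exposures

Now let $H_0=C$, and let a set $\mathcal A$ disjoint from $\mathcal Z$ index binary exposures among the $V_k$. Assume M1 and M3, with the errors mutually independent and independent of $(C,U)$. Let $Y(\bar0)$ be the outcome when every exposure is set to zero.

Call a history *unexposed* if all its exposures are zero. For $k\in\mathcal A$ and almost every unexposed history $h$, assume that $\pi_k(h)=p_k(0\mid h)\in(0,1)$, and that for all measurable sets $B$,

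$$\Pr(U\in B\mid h,V_k=1)\le\gamma_k\{\Pr(U\in B\mid h,V_k=0)\}.\tag{9}$$

Here $\gamma_k:[0,1]\to[0,1]$ is continuous and concave, with $\gamma_k(0)=0$ and $\gamma_k(1)=1$. Condition (9) bounds the ROC curve of $U$ as a predictor of exposure, in the manner of the trade-off functions of Dong et al. (2022). The marginal sensitivity model is the case $\gamma_k(s)=\min\{\Lambda s,\,1-(1-s)/\Lambda\}$.

On unexposed histories, use (2) and (3) for $k\notin\mathcal A$. For $k\in\mathcal A$, use

$$1-G_{k-1}(x\mid h)=d\{1-G_k(x\mid h,0)\},\qquad d(s)=\pi_k(h)\,s+\{1-\pi_k(h)\}\gamma_k(s).\tag{10}$$

**Theorem 4.** *Under these conditions, with $Y$ bounded, the identified set of $E\,Y(\bar0)$ is a closed interval with upper end $E\int x\,dG_0(x\mid C)$.*

When every $\gamma_k$ is the identity, this is the g-formula. For longitudinal marginal sensitivity models without shielded variables, sharp bounds are due to Tan (2023).

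## 3 Estimation and Inference

We estimate the bound $\psi$ in (7) from $n$ independent observations. Assume P2 and:

- **P3.** $Y=V_K$ is unshielded and lies in $[0,1]$. Its conditional density given $H_{K-1}$ lies between $b^{-1}$ and $b$, for some finite $b$.

Among the unexposed, define a running level $r_k$ and a running threshold $q_k$. Start from $r_0=\Lambda/(1+\Lambda)$ and $q_0=Q_0(r_0\mid H_0)$, and set

$$(r_k,q_k)=\begin{cases}\big(r_{k-1},\ Q_k(r_{k-1}\mid H_k)\big),&k\in\mathcal Z,\\[2pt]\big(G_k(q_{k-1}\mid H_k),\ q_{k-1}\big),&k\notin\mathcal Z.\end{cases}$$

Put $w_k=\Lambda^{-1}r_k+\Lambda(1-r_k)$, $\ell(x)=\max(\Lambda x,\Lambda^{-1}x)$ and $\alpha=e/(1-e)$. Define

$$D=q_0+\ell(Y-q_K)+\sum_{k\in\mathcal Z}w_{k-1}(q_k-q_{k-1}),$$

$$\varphi=A\{Y-\rho(C)\}-(1-A)\,\alpha(C)\{D-\rho(C)\}.$$

Let $\hat D$ and $\hat\varphi$ be the same expressions with bounded working functions $\hat\alpha(C)\ge0$, $\hat\rho(C)$, $\hat q_k(H_k)$ and $\hat w_k(H_k)$. We require $\hat q_k=\hat q_{k-1}$ for $k\notin\mathcal Z$. Write $\delta_k=E(\hat q_k-\hat q_{k-1}\mid H_{k-1})$.

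The estimator $\hat\psi$ is the sample mean of $\hat\varphi$, cross-fitted over a fixed number of folds. Let $\|\cdot\|$ be the $L^2$ norm among the unexposed, and put $\epsilon_q=\max_k\|\hat q_k-q_k\|$ and $\epsilon_w=\max_{k\in\mathcal Z}\|\hat w_{k-1}-w_{k-1}\|$.

**Theorem 5.** *Assume P2 and P3.*

*(i) The efficient influence function of $\psi$ in the nonparametric model is $\varphi-\psi$.*

*(ii) Fix the working functions. Suppose that for each $k\in\mathcal Z$, either $\delta_k=0$ or $\hat w_{k-1}=w_{k-1}$. Suppose also that either $\hat\alpha=\alpha$ or $\hat\rho(C)=E(\hat D\mid C,A=0)$. Then $E\hat\varphi\le\psi$, so $E\hat\varphi$ is a valid lower bound.*

*(iii) Suppose the nuisance estimators are uniformly bounded and consistent in $\|\cdot\|$, and*

$$\|\hat\alpha-\alpha\|\,\|\hat\rho-\rho\|+\epsilon_q(\epsilon_q+\epsilon_w)=o_p(n^{-1/2}).$$

*Then $\hat\psi$ is asymptotically linear with influence function $\varphi-\psi$.*

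When $\mathcal Z$ is empty, this is the doubly valid construction of Dorn et al. (2025). When the mediator mechanisms are known, $\delta_k=0$ can be enforced by centring the increments of $\hat q$, however poor the quantile models are. In the generalized front-door graph, the first condition of (ii) holds on taking $\hat w_0=w_0=1$. Under (iii), Wald intervals can be based on the sample variance of $\hat\varphi$.

## 4 Numerical Illustration

The following are exact calculations, not simulations.

**A normal outcome.** Take the simulation design of Fulcher et al., with all three covariates measured, and allow for a further hidden confounder. Among the unexposed, the mediator has conditional variance 4. The outcome is $2Z$ plus a function of $C$ plus standard normal noise. The observed outcome law is therefore normal with variance 17, while (3) gives a normal law with the same mean and variance 1. By Corollary 1, the identified set of the PIE contracts towards $\psi_0$ by the factor $\sqrt{17}\approx4.1$, in every sensitivity model with square-integrable $W$.

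In the marginal sensitivity model, a normal law with standard deviation $\sigma$ allows a bias in $E\{Y(0)\mid C,A=1\}$ of at most

$$\sigma(\Lambda-\Lambda^{-1})\,\phi\big[\Phi^{-1}\{\Lambda/(1+\Lambda)\}\big],$$

where $\phi$ and $\Phi$ are the standard normal density and distribution function. At $\Lambda=2$ this is $2.25$ without the mediator and $0.55$ with it. With the mediator, a bias of $2.25$ requires $\Lambda\approx36$.

**A binary outcome.** Suppose that, given $(C,A)$, the risk $\mu_1=E(Y\mid C,A,Z)$ is uniform on $(0,1)$. Then $Q_0(r)=\Pr(\mu_1>1-r\mid C,A)=r$. The outcome has variance $1/4$, and its residual variance given the mediator is $1/6$. The reduced law has variance $1/12$. Subtracting the variance explained by the mediator therefore understates the gain.

**The role of order.** Let $L$ and $Z$ be independent fair signs, with only $Z$ shielded, and let $Y=LZ$. If $Z$ precedes $L$, then $G_0$ is the law of $Y$ and nothing is gained. If $L$ precedes $Z$, then $G_0$ is a point mass, and (4) identifies the latent regression under P1 alone.

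## 5 Discussion

The two front-door assumptions can be used separately. Shielding alone limits how much of the outcome a hidden baseline variable can explain, and $G_0$ describes that limit exactly. Exclusion restrictions in addition reveal part of the hidden odds ratio, as in Theorem 3.

Some limit on the strength of confounding is generally still needed. For one mediator and a binary outcome with risks strictly between zero and one, the support of $G_0$ reaches both zero and one. With $\mathcal S$ unrestricted, the mediator then does not improve the end points of the bounds.

Shielding is itself an assumption, and it is most credible when the mediator is assigned by a known mechanism. Its failure has a controlled effect. Under M1, M2, P2, P3 and $\Lambda^{-1}\le W\le\Lambda$, but without M3,

$$E\{Y(0)\mid C,A=1\}\le\rho(C)+\sum_{k\in\mathcal Z}E\big[\{E(W\mid H_k)-E(W\mid H_{k-1})\}(q_k-q_{k-1})\,\big|\,C,A=0\big].\tag{11}$$

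The extra term is small when the mediators carry little information about $W$. We do not claim that (11) is sharp. Theorem 5 does not cover discrete outcomes, other sensitivity models, or the extensions in Sections 2.5 and 2.6.

## References

Dong, J., Roth, A. and Su, W. J. (2022). Gaussian differential privacy. *J. R. Stat. Soc. B*, 84, 3–37.

Dorn, J. and Guo, K. (2023). Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *J. Am. Stat. Assoc.*, 118, 2645–2657.

Dorn, J., Guo, K. and Kallus, N. (2025). Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. *J. Am. Stat. Assoc.*, 120, 331–342.

Evans, R. J. (2023). Latent-free equivalent mDAGs. *Algebraic Statistics*, 14, 3–16.

Frauen, D., Melnychuk, V. and Feuerriegel, S. (2023). Sharp bounds for generalized causal sensitivity analysis. *NeurIPS*. arXiv:2305.16988.

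Fulcher, I. R., Shpitser, I., Marealle, S. and Tchetgen Tchetgen, E. J. (2020). Robust inference on population indirect causal effects: the generalized front door criterion. *J. R. Stat. Soc. B*, 82, 199–214.

He, K., Sandomirskiy, F. and Tamuz, O. (2021). Private private information. arXiv:2112.14356.

Hubbard, A. E. and van der Laan, M. J. (2008). Population intervention models in causal inference. *Biometrika*, 95, 35–47.

Jin, Y., Ren, Z. and Zhou, Z. (2022). Sensitivity analysis under the $f$-sensitivity models: a distributional robustness perspective. arXiv:2203.04373.

Leskelä, L. and Vihola, M. (2017). Conditional convex orders and measurable martingale couplings. *Bernoulli*, 23, 2784–2807.

Meilijson, I. and Nádas, A. (1979). Convex majorization with an application to the length of critical paths. *J. Appl. Probab.*, 16, 671–677.

Pearl, J. (2009). *Causality*, 2nd ed. Cambridge University Press.

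Rosenbaum, P. R. (2002). *Observational Studies*, 2nd ed. Springer.

Rosenbaum, P. R. (2005). Heterogeneity and causality: unit heterogeneity and design sensitivity in observational studies. *Am. Stat.*, 59, 147–152.

Rüschendorf, L. (2009). On the distributional transform, Sklar's theorem, and the empirical copula process. *J. Stat. Plan. Inference*, 139, 3921–3927.

Sachs, M. C., Gabriel, E. E., Evans, R. J. and Sjölander, A. (2026). Deriving complete constraints in hidden variable models. arXiv:2601.11242.

Shaked, M. and Shanthikumar, J. G. (2007). *Stochastic Orders*. Springer.

Strack, P. and Yang, K. H. (2024). Privacy-preserving signals. *Econometrica*, 92, 1907–1938.

Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Stat.*, 36, 423–439.

Tan, Z. (2006). A distributional approach for causal inference using propensity scores. *J. Am. Stat. Assoc.*, 101, 1619–1637.

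Tan, Z. (2023). Sensitivity models and bounds under sequential unmeasured confounding in longitudinal studies. arXiv:2308.15725.

## Appendix: Proofs of lemmas and theorems

### A1 Standard facts

For a law $F$ with finite mean and quantile function $Q_F$, put $T_F(s)=\int_{1-s}^1Q_F$. Write $F\le_{icx}G$ for the order generated by nondecreasing convex functions.

**(B1)** $F\le_{icx}G$ if and only if $T_F\le T_G$ on $[0,1]$. Moreover, $F\le_{cx}G$ if and only if $F\le_{icx}G$ and the means agree (Shaked and Shanthikumar, 2007, Sections 3.A and 4.A).

**(B2)** If $X\sim F$, $0\le B\le1$ and $EB=s$, then $E(BX)\le T_F(s)$. Equality holds for some $B$ that is a function of $X$. This is the Neyman–Pearson lemma. Applying it to $B=1(W>u)$ and integrating over $u>0$ gives the following. If $W\ge0$ and $F\le_{icx}G$, then $E(WX)\le\int Q_WQ_G$, provided both sides converge absolutely.

**(B3)** If $X\sim F$ and $\xi$ is an independent uniform variable, then the *randomized rank* $R=F(X-)+\xi\{F(X)-F(X-)\}$ is uniform, and $Q_F(R)=X$ almost surely (Rüschendorf, 2009).

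**(B4)** Let $F_h\le_{cx}G_h$ be measurable families of laws with finite means. Then there is a measurable family of couplings $(X,X')$ of $F_h$ and $G_h$ with $E(X'\mid X)=X$ (Strassen, 1965; Leskelä and Vihola, 2017).

Any kernel on a standard Borel space can be realized as a measurable function of its arguments and an independent uniform error. We may therefore specify models by their kernels. Statements about histories hold almost surely.

### A2 Proof of Lemma 1. A chain of ranks

For a monotone function $Q$ on $(0,1)$, we have $|Q(r)|\le\int|Q|/\min(r,1-r)$. Backward induction now shows that $\int|Q_k|\le E(|Y|\mid H_k)$, that (3) is finite, nondecreasing and left-continuous, and that $\int Q_k=\mu_k$.

Let $R_K,\xi_1,\dots,\xi_K$ be independent uniform variables, independent of $H_K$. Put $X_k=Q_k(R_k\mid H_k)$, so that $X_K=Y$. Define the ranks backwards:

- if $k\in\mathcal Z$, let $R_{k-1}=R_k$;
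- if $k\notin\mathcal Z$, let $R_{k-1}$ be the randomized rank of $X_k$ under $G_{k-1}(\cdot\mid H_{k-1})$, using $\xi_k$.

We claim that

**(R1)** $R_k$ is uniform and independent of $H_k$.

This holds at $k=K$ and clearly passes through a shielded step. At an unshielded step, (R1) for $k$ and (2) show that $X_k$ has law $G_{k-1}$ given $H_{k-1}$. Then (B3) gives (R1) for $k-1$, and also $X_{k-1}=X_k$.

Let $\mathcal F_k=\sigma(H_k,R_k,\xi_1,\dots,\xi_k)$. This is a filtration, since $R_{k-1}$ is a function of $(H_k,R_k,\xi_k)$. The variables $\xi_1,\dots,\xi_k$ are not used in defining $R_k$. Hence, for $k\in\mathcal Z$, the vector $(R_{k-1},\xi_1,\dots,\xi_{k-1})$ is independent of $H_k$. So $V_k$ has law $p_k(\cdot\mid H_{k-1})$ given $\mathcal F_{k-1}$, and (3) gives $E(X_k\mid\mathcal F_{k-1})=X_{k-1}$. Thus $(X_k)$ is a martingale, and

**(R2)** $E(Y\mid H_k,R_k)=X_k$;

**(R3)** $V_l\perp R_k\mid H_{l-1}$ for every shielded $l>k$.

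The increments of $(X_k)$ are orthogonal, and vanish at unshielded steps. Together with (R1), this gives the variance identity. The inequality follows from $\int(Q_k-Q_{k-1})^2\ge(\mu_k-\mu_{k-1})^2$ and $\operatorname{var}(Y\mid H_0)=\sum_kE\{(\mu_k-\mu_{k-1})^2\mid H_0\}$. ∎

### A3 Proof of Theorem 1

*Necessity.* We use only (1). Let $M_k=E(Y\mid H_k,U)$. We show by backward induction that

$$\operatorname{Law}(M_k\mid H_k)\le_{icx}G_k(\cdot\mid H_k).\tag{12}$$

At $k=K$ there is equality.

Let $k\notin\mathcal Z$, and let $\chi$ be nondecreasing and convex. Jensen's inequality, the induction hypothesis and (2) give

$$E\{\chi(M_{k-1})\mid H_{k-1}\}\le E\{\chi(M_k)\mid H_{k-1}\}\le\int\chi\,dG_{k-1}.$$

Let $k\in\mathcal Z$, and condition on $H_{k-1}=h$. Take any function $B$ of $U$ with values in $[0,1]$ and conditional mean $s$. By (1), its mean is still $s$ given $V_k$. Hence (B2), the induction hypothesis and (3) give

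$$E(BM_{k-1}\mid h)=E(BM_k\mid h)\le\int T_{G_k(\cdot\mid h,v)}(s)\,p_k(dv\mid h)=T_{G_{k-1}(\cdot\mid h)}(s).$$

Maximizing over $B$ and using (B1) proves (12) for $k-1$.

Both laws in (12) have mean $\mu_k$, so the order is in fact $\le_{cx}$. The case $k=0$ is (4).

*Sufficiency.* Suppose (4) holds. By (B4), we can extend the given law of $(H_0,U)$ with a variable $Y^\circ$, drawn given $H_0$ and $m(A,C,U)$, such that

$$Y^\circ\mid H_0\sim G_0,\qquad E(Y^\circ\mid H_0,U)=m(A,C,U).$$

The pair $(H_0,Y^\circ)$ has the same law as $(H_0,X_0)$ in Section A2. Draw $\bar V_K$ from its conditional law given $(H_0,X_0)$ in that construction, evaluated at $X_0=Y^\circ$, conditionally independently of $U$.

Then $H_K\sim P$. By (R2), $E(Y\mid H_0,U,Y^\circ)=Y^\circ$, and so $E(Y\mid H_0,U)=m(A,C,U)$. By (R3), a shielded $V_k$ has law $p_k$ given $(H_{k-1},Y^\circ,U)$, and hence also given $(H_{k-1},U)$.

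Finally, realize the laws of $V_k$ given $(H_{k-1},U)$ as structural equations with independent errors, using $p_k$ for $k\in\mathcal Z$. This model satisfies M1–M3. By P1, its latent regression equals $m(a,C,U)$ almost surely for each $a$. ∎

### A4 Proof of Corollary 1

Fix a member of $\mathcal S$. We have $\mathrm{PIE}=E(AY)-E[e(C)E\{Y(0)\mid C,A=1\}]$. Apply (B2) to $m$ and to $-m$, using (4). It shows that (5) lies between $\int\omega(1-r)Q_0(r)\,dr$ and $\int\omega(r)Q_0(r)\,dr$. The moment conditions and P2 make all terms integrable. So the PIE lies in the stated interval.

For attainment, let $R$ be the randomized rank of $W$ given $(C,A=0)$, so that $W=\omega(R\mid C)$. For $\theta\in[0,1]$, put

$$m(0,C,U)=E\{\theta\,Q_0(R\mid C,0)+(1-\theta)\,Q_0(1-R\mid C,0)\mid C,U,A=0\},$$

and put $m(1,C,U)=E(Y\mid C,A=1)$. By Jensen's inequality, $m$ satisfies (4), so it is attained in some model. As $\theta$ varies, (5) runs linearly between the two bounds. Taking the union over $\mathcal S$ completes the proof. ∎

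### A5 Proof of Theorem 2

Condition on $H_0$ throughout. Let $\tilde U$ consist of $U$ and the errors of the unshielded variables.

*Part (i).* The canonical order has three properties.

(a) The shielded predecessors of an unshielded $V_k$ are exactly $N(k)$. This follows from N2.

(b) All parents of an unshielded variable precede it. This follows from (a), N1 and the rule for ties.

(c) Every unshielded ancestor of a variable precedes it. For a shielded variable, (a) shows that each later unshielded variable is its child, and so cannot be its ancestor. For an unshielded variable, use (b) and induction along a topological order.

Take a model of $\mathcal G$, with shielded kernels $\kappa_k(v_k\mid\mathrm{pa}_k)$. Let $I$ be an initial segment of the canonical order, and let $\mathrm{an}(I)$ be $I$ together with its ancestors. By (c), the members of $\mathrm{an}(I)\setminus I$ are all shielded. Together with (b), this gives

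$$\Pr(v_I\mid\tilde u)=c_I(v_I)\prod_{k\in I\setminus\mathcal Z}1\{v_k=g_k(\mathrm{pa}_k,\tilde u)\},\qquad c_I(v_I)=\sum_{v_{\mathrm{an}(I)\setminus I}}\ \prod_{k\in\mathrm{an}(I)\cap\mathcal Z}\kappa_k(v_k\mid\mathrm{pa}_k).$$

If the next variable in the order is unshielded, adding it leaves $c_I$ unchanged. If the next variable $V_k$ is shielded, then $\Pr(v_k\mid v_I,\tilde u)=c_{I\cup\{k\}}/c_I$, which does not involve $\tilde u$. So (1) holds in the canonical order, and (4) is necessary. Telescoping these ratios also gives

$$\prod_{k\in\mathcal Z}p_k(v_k\mid\text{predecessors})=\prod_{k\in\mathcal Z}\kappa_k(v_k\mid\mathrm{pa}_k)\quad\text{on the support of }P.\tag{13}$$

Conversely, suppose (4) holds, and take the model given by Theorem 1 in the canonical order. Replace its shielded kernels by the kernels $\kappa_k$ of a model of $\mathcal G$ that generates $P$. By (a), the only arrows of the new system that are absent from $\mathcal G$ run forwards between unshielded variables. By (c), the new system is therefore acyclic.

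By (13), the old and new laws given $U$ agree on the support of $P$. The old law gives that set probability one, so the two laws coincide.

Now substitute the equations of earlier unshielded variables into those of later ones. By (a), each unshielded $V_k$ becomes a function of $H_0$, $N(k)$, $U$ and the unshielded errors. Dependence among unshielded errors is allowed, so this is a model of $\mathcal G$ with latent regression $m$.

*Part (ii).* Let $C$ be constant, and let $A$ be independent of everything else. Variables not mentioned below are constant. Let $(i,i')$ be uniform on $\{1,2,3\}^2$. Let $U=(x_1,x_2,x_3)\in\{0,1\}^3$ have pairwise independent fair coordinates.

*Case 1: N1 fails.* Then $Z\to V_k\to V_l$, where $V_k$ and $V_l$ are unshielded and $Z$ is shielded and not a parent of $V_l$. Set $Z=(i,i')$. Let $V_k=i$ if $x_i\le x_{i'}$, and $V_k=i'$ otherwise. Let $V_l=x_{V_k}$.

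*Case 2: N1 holds and N2 fails.* Then there are nonadjacent unshielded $V_k,V_l$, with $Z\in N(k)\setminus N(l)$ and $Z'\in N(l)\setminus N(k)$. Set $Z=i$, $Z'=i'$, $V_k=x_i$ and $V_l=x_{i'}$.

In both cases let $Y=V_l\,1(i=i')$, so that $m=(x_1+x_2+x_3)/9$. The observed law $P$ depends only on the pairwise margins of $U$. It is therefore the same whether $U$ is uniform on the vectors of even parity or on those of odd parity. In the first model, $9m$ takes the values $0,2$ with probabilities $1/4,3/4$. In the second, it takes the values $1,3$ with probabilities $3/4,1/4$. Both laws have variance $3/4$.

Now take any model of $\mathcal G$ that generates $P$. Its shielded kernels equal the observed ones, so $(i,i')$ is uniform given $\tilde U$. Let $x'_s$ be the response of $V_l$, as a function of $\tilde U$, when its nonconstant parent equals $s$. Conditioning on $i=i'=s$ gives $\Pr(x'_s=1)=1/2$ and $E(Y\mid\tilde U)=(x_1'+x_2'+x_3')/9$. We claim that

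$$\Pr(x'_s=x'_{s'}=1)\le1/4\qquad(s\ne s').$$

In Case 1, given $Z=(s,s')$, we have $V_k\in\{s,s'\}$ and $\Pr(V_l=1)=1/4$, which proves the claim. In Case 2, $V_k=V_l$ whenever $i=i'$, so the response function of $V_k$ is also $x'$. The probability in the claim is then observed, and equals $1/4$.

It follows that $\operatorname{var}(9m)\le\operatorname{var}(x_1'+x_2'+x_3')\le3/4$ in every model.

Suppose some law $G$ made Theorem 1 true. Taking $U$ uniform and $m=Q_G(U)$ shows that $G$ is itself attained, so its variance is at most that of the two parity laws of $m$. But $G$ dominates both of these laws in convex order. By (B4), two laws that are convexly ordered and have the same finite variance are equal. So $G$ equals both parity laws, which is impossible. ∎

### A6 Proof of Theorem 3

Let $\zeta$ be the product that defines $\lambda_j$, taken instead over the shielded $k\le j$. Given $C$, the observed density of $\bar V_j$ among the exposed, relative to the unexposed, is $\zeta\lambda_j$.

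*Necessity and validity.* Let $\tilde U$ be as in Section A5. By F($j$), the unshielded variables up to time $j$ are the same functions of $\tilde U$ and the past in both arms. So the density of $(\tilde U,\bar V_j)$ among the exposed, relative to the unexposed, is $W\zeta$. Integrating out $\tilde U$ gives

$$E(W\mid H_j)=\lambda_j\quad\text{on }A=0.$$

Hence $\lambda_j\in[\Lambda^{-1},\Lambda]$. By (12), (B2) and the maximizing property of (6),

$$E(WY\mid H_j)=E(WM_j\mid H_j)\le\rho_j(\lambda_j\mid H_j).$$

Together with (5), this shows that (8) is a lower bound.

*Attainment.* Suppose $\lambda_j\in[\Lambda^{-1},\Lambda]$. Among the unexposed, use the ranks of Section A2. Put $U=\Lambda$ if $R_j>t(\lambda_j)$, and $U=\Lambda^{-1}$ otherwise. By (R1) and (R2),

$$E(U\mid H_j)=\lambda_j,\qquad E(UY\mid H_j)=\rho_j(\lambda_j\mid H_j).$$

Among the unexposed, $\lambda_0=1,\lambda_1,\dots,\lambda_j$ is a martingale that does not move at shielded steps. So $E(U\mid H_k)=\lambda_k$ for $k\le j$. Since $U$ takes only two values, this proves (1) for shielded $k\le j$. For shielded $k>j$, (1) follows from (R3).

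Define the law of $U$ given $(C,A=1)$ to have density $U$ relative to its law given $(C,A=0)$. Then $W=U$. In the exposed arm, use the unexposed kernels of $V_k$ given $(C,\bar V_{k-1},U)$ for unshielded $k\le j$, and use $p_k$ for all other $k$. Then F($j$) holds. The exposed law of $\bar V_j$ has relative density $\zeta\,E(U\mid H_j)=\zeta\lambda_j$, so the model reproduces $P$. It attains (8).

Apply the same construction to $-Y$. To obtain intermediate values, adjoin to $U$ a coin that selects between the two extremal models. Both reproduce $P$, so the coin is independent of the observed data, and all the assumptions are preserved. ∎

### A7 Proof of Theorem 4

The function $d$ in (10) is a concave increasing bijection of $[0,1]$. Its right derivative satisfies $\pi_k\le d'<\infty$ on $(0,1)$. For a law $F$, let $F^d$ be the law with survival function $d(1-F)$. This is the law of $Q_F(1-S)$ when $S$ has distribution function $d$. So, for nondecreasing convex $\chi$,

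$$\int\chi\,dF^d=\int_0^1\chi\{Q_F(r)\}\,d'(1-r)\,dr.$$

Applying $\chi$ preserves $\le_{icx}$, and $d'(1-r)$ is nonnegative and nondecreasing in $r$. By (B2), $F\le_{icx}G$ therefore implies $F^d\le_{icx}G^d$.

*Validity.* Let $M_k(h,u)$ be the mean outcome when the equations are run from history $h$ with $U=u$ and all later exposures set to zero. We prove (12) on unexposed histories. For $k\notin\mathcal A$, we have $M_{k-1}=E(M_k\mid H_{k-1},U)$, and the steps of Section A3 apply unchanged.

For $k\in\mathcal A$, we have $M_{k-1}(h,u)=M_k(h,0,u)$. Let $F$ be the law of this variable given $(h,V_k=0)$. By (9), its survival function given $h$ alone is at most $d(1-F)$. Hence

$$\operatorname{Law}(M_{k-1}\mid h)\le_{icx}F^d\le_{icx}G_k(\cdot\mid h,0)^d=G_{k-1}(\cdot\mid h).$$

Taking means at $k=0$ gives the upper bound.

*Attainment.* Let $U=(R_0,\xi_1,\dots,\xi_K)$ consist of independent uniform variables, independent of $C$. We generate $V_k$, together with a rank $R_k$ that is a function of $(H_k,U)$. We maintain two properties: $H_k$ has its observed law, and $R_k$ is uniform given any unexposed history. After a first exposure, all later variables are drawn from $p_k$. At an unexposed history $h$ there are three cases.

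1. If $k\in\mathcal Z$, draw $V_k$ from $p_k$ with its own error, and put $R_k=R_{k-1}$.

2. If $k\notin\mathcal Z\cup\mathcal A$, consider one unshielded backward step of Section A2. In that step $V_k\sim p_k$, $R_k$ is an independent uniform variable, and $R_{k-1}$ is uniform. Use $\xi_k$ to generate $(V_k,R_k)$ from its conditional law given $R_{k-1}$ in that step. Both properties are preserved, and $Q_k(R_k\mid H_k)=Q_{k-1}(R_{k-1}\mid h)$ almost surely.

3. If $k\in\mathcal A$, put $S=d^{-1}(1-R_{k-1})$ and $R_k=1-S$. Using its own error, set $V_k=0$ with probability $\pi_k/d'(S)$. Since $S$ has density $d'$, we get $\Pr(V_k=0\mid h)=\pi_k$, and $S$ is uniform given $V_k=0$. The density of $U$ given $V_k=1$, relative to $V_k=0$, is $\gamma_k'(S)$. So (B2) gives (9). By (10), $Q_k(R_k\mid h,0)=Q_{k-1}(R_{k-1}\mid h)$.

This model satisfies all the assumptions and reproduces $P$. The probabilities $\pi_k/d'(S)$ are positive, so the law under the intervention is absolutely continuous with respect to the observational law. The identities in cases 2 and 3 therefore hold under the intervention too. In case 1, (3) preserves the conditional mean of $Q_k(R_k\mid H_k)$. Hence $E\,Y(\bar0)=E\,Q_0(R_0\mid C)$, which is the stated bound.

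The lower end follows from $-Y$. Intermediate values follow by adjoining a coin as in Section A6, which preserves (9) because $\gamma_k$ is concave. ∎

### A8 Proof of Theorem 5 and inequality (11)

We work among the unexposed unless $A$ appears explicitly.

*Three martingales.* For $k<K$, both $G_k$ and $Q_k$ are increasing bijections of $[0,1]$, with difference quotients in $[b^{-1},b]$. This holds at $k=K-1$ by P3, and is preserved by averaging and by inversion. Consequently $r_k=G_k(q_k)$ and $q_k=Q_k(r_k)$ for $k<K$.

By (2) and (3), $(q_k)$ and $(w_k)$ are martingales for the filtration $(H_k)$. The first moves only at shielded steps. The second moves only at unshielded steps, and $w_0=1$. Since $r_K=1(Y\le q_K)$, we also have $\ell(Y-q_K)=w_K(Y-q_K)$.

The sequence $\int\ell(x-q_k)\,dG_k(x)$ is a martingale as well. At unshielded steps this follows from (2). At shielded steps the term equals

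$$\Lambda^{-1}\int_0^{r_{k-1}}(Q_k-q_k)\,dr+\Lambda\int_{r_{k-1}}^1(Q_k-q_k)\,dr,$$

which is linear in $(Q_k,q_k)$, so (3) applies. The sequence starts at $\rho-q_0$. Hence

$$\rho=q_0+E\{\ell(Y-q_K)\mid H_0\}.\tag{14}$$

*The bias.* Telescope $\hat q_K$, and use $w_k=w_{k-1}$ for $k\in\mathcal Z$, to get

$$E(w_K\hat q_K\mid H_0)=\hat q_0+\sum_{k\in\mathcal Z}E(w_{k-1}\delta_k\mid H_0).$$

With $\hat q=q$, this identity and (14) give $E(w_KY\mid H_0)=\rho$. Put $J=\ell(Y-\hat q_K)-w_K(Y-\hat q_K)$, which is nonnegative. Then

$$E(\hat D\mid H_0)-\rho=E(\Delta\mid H_0),\qquad\Delta=J+\sum_{k\in\mathcal Z}(\hat w_{k-1}-w_{k-1})\,\delta_k.\tag{15}$$

Since $e=(1-e)\alpha$, it follows that

$$E\hat\varphi-\psi=E\{(1-A)(\hat\alpha-\alpha)(\hat\rho-\rho)\}-E\{(1-A)\,\hat\alpha\,\Delta\}.\tag{16}$$

The term $J$ vanishes unless $Y$ lies between $q_K$ and $\hat q_K$, and it is at most $\Lambda|\hat q_K-q_K|$. Both thresholds are functions of $H_{K-1}$, so P3 gives $E(J\mid H_{K-1})\le b\Lambda(\hat q_K-q_K)^2$. Also $\|\delta_k\|\le2\epsilon_q$, because $(q_k)$ is a martingale. Therefore

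$$|E\hat\varphi-\psi|\le\text{const}\cdot\{\|\hat\alpha-\alpha\|\,\|\hat\rho-\rho\|+\epsilon_q(\epsilon_q+\epsilon_w)\}.\tag{17}$$

*Part (ii).* The first condition gives $\Delta=J\ge0$. If $\hat\alpha=\alpha$, the claim follows from (16). If $\hat\rho=E(\hat D\mid H_0)$, then $\hat\rho\ge\rho$ by (15), and $E\hat\varphi=E\{A(Y-\hat\rho)\}\le\psi$.

*Part (iii).* Condition on the training sample of a fold. The function $\hat\varphi$ is Lipschitz in the bounded nuisance values, so $E(\hat\varphi-\varphi)^2=o_p(1)$, using P2. By Chebyshev's inequality, the centred average of $\hat\varphi-\varphi$ over the fold is $o_p(n^{-1/2})$. By (17), so is its mean. Summing over the folds proves the claim.

*Part (i).* Let $dP_\tau=(1+\tau s)\,dP$, where $s$ is bounded and has mean zero. Every conditional law changes by a factor $1+O(\tau)$, uniformly. So P2 and P3 hold for small $\tau$, with constants $\eta/2$ and $2b$.

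For bijections with these slope bounds, the uniform distance between two distribution functions is comparable to that between their quantile functions. Backward induction therefore shows that each $G_k$ and $Q_k$ with $k<K$ changes uniformly by $O(\tau)$. Forward induction gives the same for every $q_k$, and for $w_k$ with $k<K$. The same holds for $\alpha$ and $\rho$.

Apply (17) under $P_\tau$, taking the nuisance functions of $P$ as the working functions. This gives

$$\psi(P_\tau)=E_\tau\varphi+O(\tau^2)=\psi+\tau E\{(\varphi-\psi)s\}+O(\tau^2).$$

Such scores are dense in the mean-zero subspace of $L^2(P)$. So $\varphi-\psi$ is the efficient influence function.

*Inequality (11).* Write

$$WY=W(Y-q_K)+Wq_0+\sum_{k\in\mathcal Z}W(q_k-q_{k-1}).$$

Bound the first term by $\ell(Y-q_K)$ and take expectations given $H_0$. Now use (5), (14), $E(W\mid H_0)=1$ and $E(q_k-q_{k-1}\mid H_{k-1})=0$. ∎
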